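# PairCert: Optimal IoU Bounds for Verifying Object Detectors with Non-Maximum Suppression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifying an object detector requires bounds on the Intersection-over-Union (IoU) of uncertain boxes. Optimal bounds are known for one box with independent coordinate intervals and a fixed ground truth. They cover neither the comparisons between predictions made by non-maximum suppression (NMS) nor the dependencies found by symbolic bound propagation. We introduce PairCert, which removes both restrictions. It obtains the exact IoU range of two uncertain boxes from 14 explicit candidates, where the previous result enumerates 169 for one box. Over an arbitrary polytope of box pairs, it obtains the exact range from equations of degree at most three. From interval bounds on $n$ anchors, it decides exactly whether NMS always detects $m$ objects correctly, in time $O(n^2)$ for one object and $n^{O(m)}$ in general. We show that this problem is coNP-hard when $m$ is unbounded.

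## 1 Introduction

Object detectors used in driving or aviation should remain correct under small changes to their input. A formal verifier establishes this in two stages. It first bounds the raw network outputs, and then shows that every output within the bounds yields a correct detection. The second stage is governed by the IoU, which is neither convex nor concave.

The strongest result we know for this stage is Theorem 1 of Brückner et al. [1], the basis of IoUCert. If the centre, width and height of a box range over intervals, its extreme IoU values with a fixed box occur among 169 candidates. The theorem has two restrictions. One box must be fixed, whereas NMS compares two predictions; the authors leave pairwise bounds and NMS-aware verification open. The coordinates must also vary independently, so the dependencies computed in the first stage are lost.

We lift both restrictions with a method that we call PairCert. Our contributions are these:

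- We give optimal interval bounds for **two uncertain boxes**, using 9 candidates for the minimum and 5 for the maximum. In the setting of [1] the counts drop to 4 and 3. None of the candidates can be omitted (Theorem 1).
- We give optimal bounds over **any polytope of box pairs**. In every dimension, we determine the largest face dimension that has to be searched (Theorem 2 and Corollary 1).
- We decide **correctness under greedy NMS** exactly from interval bounds, in polynomial time for any fixed number of objects. The unrestricted problem is coNP-hard (Theorem 3).
- For boxes in $\mathbb R^d$, we show that the optimal lower interval bound takes $O(d\log d)$ operations, while the optimal upper bound is NP-hard (Theorem 4).

Sections 2 and 3 cover earlier work and definitions. Section 4 states the results, and Section 5 compares them with [1]. Sections 6 and 7 give limitations and conclusions. The proofs are in the appendices.

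## 2 Related Work

Chiang et al. [2] certify smoothed detectors through the worst box allowed by intervals on the corners. Cohen et al. [3] derive the exact IoU range for such intervals. IoUCert [1] observes that anchor-based detectors instead yield intervals on centres and side lengths, and solves that case. COMMIT [4] gives an IoU lower bound for rotated 3D boxes. All of these compare one interval-valued box with a fixed ground truth.

For NMS, Liu et al. [5] verify the absence of object disappearance within probabilistically estimated output ranges. Brückner et al. [1] sketch a sufficient condition that assumes pairwise IoU bounds and applies when all score and suppression decisions are fixed. Our test also excludes duplicate and spurious detections, and it remains exact when those decisions vary.

Several of our tools are classical. Fixing a few parameters to make a product tractable is a device of multiplicative programming [6]. The sweep in Theorem 4 is a variant of parametric convex maximisation [7]. The NMS reduction combines the simulation of circuits by greedy independent sets [8] with grid layouts as used for unit disk graphs [9]. General quantifier elimination could solve each fixed-size IoU problem in principle, but it does not supply the explicit candidates or the face dimensions found here.

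## 3 Background

### 3.1 Object Detection

Boxes are axis-parallel and have positive side lengths. They lie in $\mathbb R^d$, with $d=2$ unless stated otherwise. If $A$ and $B$ have volumes $V_A,V_B$ and intersection volume $I$, then
$$\mathrm{IoU}(A,B)=\frac{I}{V_A+V_B-I}.$$

A detector outputs a box and a score $\sigma_i$ for each of $n$ anchors. *Greedy NMS* discards the anchors with $\sigma_i<\tau_{\rm class}$ and visits the others by decreasing score, breaking ties arbitrarily. It keeps a box unless its IoU with a previously kept box exceeds $\tau_{\rm nms}$.

A box *matches* a ground truth box if their IoU is at least $\tau_{\rm iou}$. Given $m\ge1$ ground truth boxes, or *objects*, the output is *correct* if the kept boxes can be matched bijectively to the objects. We consider one class. Class-wise NMS with a separate score per class is verified one class at a time.

### 3.2 Neural Network Verification

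Interval Bound Propagation (IBP) gives an interval for each network output. In SSD and YOLO, each centre coordinate and side length is a continuous monotone function of one output. As observed in [1], anchor $i$ therefore has a feasible set $R_i$ that is a product of intervals for its centre coordinates and side lengths. Its score lies in an interval $[\underline\sigma_i,\overline\sigma_i]$.

We call these bounds *safe* if NMS is correct for all boxes and scores within them and all ways of breaking ties. Safe bounds prove robustness. If the bounds are not safe, no sound test that sees only these bounds can prove it.

Symbolic propagation [10] retains more information. Combined with linear bounds on the scalar decoding functions, it gives affine maps $L\le U$ on an input box $\zeta\subset\mathbb R^{n_0}$ that enclose the coordinates $y\in\mathbb R^8$ of two predicted boxes. The pair then lies in the polytope
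$$P=\{y: L(x)\le y\le U(x)\text{ for some }x\in\zeta\}\cap(R_i\times R_k).\tag{1}$$

## 4 Method

### 4.1 Coordinate Transformation

Let $A$ and $B$ have centres $c,c'$ and side lengths $a,b$, and put $s_j=2|c_j-c'_j|$. On axis $j$, the smaller right endpoint minus the larger left endpoint is
$$\omega_j=\min\Big\{a_j,\ b_j,\ \tfrac{a_j+b_j}2+(c_j-c'_j),\ \tfrac{a_j+b_j}2-(c_j-c'_j)\Big\}.\tag{2}$$
Thus $\omega_j=\min\{a_j,b_j,(a_j+b_j-s_j)/2\}$, and $\omega_j$ is concave in $(c,a,c',b)$.

The overlap is $\ell_j=\max\{0,\omega_j\}$, so $I=\prod_j\ell_j$. Set $p_j=a_j/\ell_j$ and $q_j=b_j/\ell_j$, with value $\infty$ if $\ell_j=0$. Writing $N=V_A+V_B$, we have
$$F:=\frac NI=\prod_jp_j+\prod_jq_j,\qquad \mathrm{IoU}=\frac1{F-1}.\tag{3}$$
Minimising the IoU therefore means maximising $F$, and conversely.

### 4.2 Optimal IBP Bounds for Pairs of Boxes

Suppose that all centre coordinates and side lengths range over independent closed intervals. Then so do
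$$a_j\in[\underline a_j,\overline a_j],\qquad b_j\in[\underline b_j,\overline b_j],\qquad s_j\in[\underline s_j,\overline s_j].$$
Here $\underline s_j$ and $\overline s_j$ are twice the least and greatest distances between points of the two centre intervals. We use two families of candidates.

1. **Lower candidates.** On each axis take $s_j=\overline s_j$ and
$$(a_j,b_j)\in\{(\underline a_j,\underline b_j),\ (\overline a_j,\underline b_j),\ (\underline a_j,\overline b_j)\}.\tag{4}$$
2. **Upper candidates.** On each axis take $s_j=\underline s_j$ and define
$$\begin{aligned}\hat a_j&=\operatorname{clip}(\overline b_j+s_j),&\check a_j&=\operatorname{clip}(\overline b_j-s_j),\\ \hat b_j&=\operatorname{clip}(\overline a_j+s_j),&\check b_j&=\operatorname{clip}(\overline a_j-s_j),\end{aligned}$$
where clip projects onto the interval of the side being defined. The candidates are the *base point* $(\hat a_1,\hat b_1,\hat a_2,\hat b_2)$ and the four points obtained by replacing one entry by its checked version.

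**Theorem 1.** *For two boxes in the plane with interval bounds, the minimum IoU is attained at one of the 9 lower candidates, and the maximum at one of the 5 upper candidates. If $B$ is fixed, the lists reduce to 4 and 3 candidates. In both settings, the statement fails if any candidate is removed.*

*Proof.* See Appendix A.

### 4.3 Optimal Bounds for Dependent Coordinates

Now let $P\subset\mathbb R^{4d}$ be any non-empty compact polytope of pairs $(c,a,c',b)$ with positive side lengths. There are $2d$ hyperplanes on which the two left endpoints, or the two right endpoints, agree on some axis. They cut $P$ into at most $4^d$ closed *cells*. On each cell, every $\omega_j$ equals one of the four terms in (2).

The extremes need not occur at vertices of $P$ or of its cells. They do occur on faces of low dimension.

**Theorem 2.** *Let $d\ge2$.*

1. *The minimum IoU over $P$ is attained on a face of $P$ of dimension at most $2d-2$. If $B$ is fixed, dimension $d-1$ suffices.*
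2. *The maximum IoU over $P$ is attained on a face of a cell, of dimension at most $d$.*
3. *None of these three bounds can be lowered. The bound for the maximum is sharp even if $B$ is fixed.*

*Proof.* See Appendix B.

In particular, the worst planar prediction for a fixed ground truth can always be found on an edge of $P$.

In the plane, the theorem gives a finite candidate set. A *piece* $D$ is the product of one term of (2) for $j=1$ and one for $j=2$. Let $G$ be a face of dimension $k\in\{1,2\}$ with affine coordinates $t$. On $G$, write the quadratics $N$ and $D$ as quadratic forms in $(1,t)$, with symmetric matrices $M_N,M_D$ of order $k+1$. At each simple real root $\lambda$ of
$$\det(M_N-\lambda M_D)=0,\tag{5}$$
the kernel of $M_N-\lambda M_D$ is a line. If this line is spanned by $(1,t)$ with $t\in G$, we call $t$ a *stationary point* of $G$. There are at most $k+1$ per face and piece.

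**Corollary 1.** *For $d=2$, each extreme is attained at a vertex or stationary point of the faces specified in Theorem 2. The bounds therefore require only equations of degree at most three, or at most two for the minimum against a fixed box. For the polytope (1) with rational data, both bounds can be computed exactly in polynomial time.*

*Proof.* See Appendix B.

Since (1) is contained in $R_i\times R_k$, these bounds are never looser than the optimal interval bounds.

### 4.4 Robustness Verification Algorithm

We return to interval bounds. Let $[\underline J_{ik},\overline J_{ik}]$ be the IoU range of anchors $i$ and $k$, and $[\underline J_{ig},\overline J_{ig}]$ that of anchor $i$ and object $g$. Theorem 1 computes each range in constant time.

An anchor is *active* if $\overline\sigma_i\ge\tau_{\rm class}$. Form a graph on the active anchors by joining $i$ and $k$ when $\overline J_{ik}>\tau_{\rm nms}$. A connected component *reaches* $g$ if some member $i$ has $\overline J_{ig}\ge\tau_{\rm iou}$. The instance is *separated* if each component reaches at most one object. Every single-object instance is separated.

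> **Algorithm 1. NMS verification for separated instances.** Return SAFE if all three checks pass, and NOT SAFE otherwise.
>
> 1. The relation "reaches" is a bijection $C\mapsto g_C$ from components to objects.
> 2. Each component $C$ has $\sigma_C:=\max_{k\in C}\underline\sigma_k\ge\tau_{\rm class}$.
> 3. For each $C$ and each $i\in C$ with $\overline\sigma_i\ge\sigma_C$, we have $\underline J_{ig_C}\ge\tau_{\rm iou}$, and $\underline J_{ik}>\tau_{\rm nms}$ for all $k\in C\setminus\{i\}$.

**Theorem 3.** *Consider rational interval bounds for $n$ anchors and $m\le n$ objects.*

1. *Separated instances can be recognised, and Algorithm 1 decides their safety, in $O(n^2)$ arithmetic operations.*
2. *Safety of any instance can be decided in time $n^{O(m)}$ times a polynomial in the input length.*
3. *For unbounded $m$, deciding safety is coNP-hard, even with fixed distinct scores and $\tau_{\rm iou}=\tau_{\rm nms}=1/2$.*

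*Proof.* See Appendix C.

A verifier reports ROBUST when the bounds are safe. Otherwise it must tighten them, branch or search for a counterexample.

### 4.5 Optimal Bounds in Higher Dimensions

The lower candidates (4) are valid in every dimension, and most of their $3^d$ combinations can be skipped. The upper bound behaves differently.

**Theorem 4.** *For two boxes in $\mathbb R^d$ with interval bounds, the minimum IoU can be computed with $O(d\log d)$ arithmetic operations and comparisons. When $d$ is part of the input, deciding whether the maximum IoU reaches a given rational threshold is NP-hard, even if $B$ and the centre of $A$ are fixed.*

*Proof.* See Appendix D.

## 5 Evaluation

Our comparison with IoUCert is analytical. The table summarises the guarantees.

| Problem | IoUCert [1] | PairCert |
|---|---|---|
| One box, intervals | exact, 169 candidates | exact, 7 candidates |
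| Two boxes, intervals | left open | exact, 14 candidates |
| One box, polytope | relaxed to intervals | exact |
| Two boxes, polytope | not treated | exact |
| Greedy NMS, intervals | sufficient condition sketched | exact |

**Bound tightness.** Let $g$ be a unit square. Let $A$ have the same centre and sides $\frac43(1+t)$ and $\frac43(1-t)$, where $|t|\le\frac14$. Then $A\supseteq g$ and the IoU is $9/(16(1-t^2))$. Corollary 1 returns the true minimum $9/16$, which certifies the threshold $1/2$. The optimal interval bound is only $9/25$.

For pairs, the gap can be the whole range. If $A=B=[t,t+1]\times[0,1]$ with $t\in[0,1]$, the IoU is always 1, while the optimal interval lower bound is 0.

**Branching.** In the first example, take the threshold $9/(16(1+\eta))$ with $0<\eta\le1/16$. Interval bounds certify a branch $t\in[t_0,t_1]$ exactly when $(1+t_1)(1-t_0)\le1+\eta$, that is, when $t_1-t_0\le\eta+t_0t_1$. The part of a certified branch inside $[-\sqrt\eta,\sqrt\eta]$ is also certified, so it has length at most $2\eta$. Input splitting with optimal interval bounds thus needs at least $\eta^{-1/2}$ branches. Corollary 1 needs no splitting.

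## 6 Scope and Limitations

Our bounds are exact for the feasible set supplied by the network verifier, which may be larger than the reachable set. In particular, (1) uses linear bounds on non-linear decoding functions. Theorem 3 assumes independent intervals and does not exploit dependencies among three or more anchors.

The polynomial in Corollary 1 has high degree in $n_0$, so that method is best suited to low-dimensional perturbations such as brightness or contrast. We assume exact arithmetic, do not treat rotated boxes, and have not measured running times on trained networks.

## 7 Conclusion

We extended optimal IoU bounds from one interval-valued box to two boxes under arbitrary linear constraints. The interval case supplies the pairwise bounds asked for in [1], with fewer candidates than were previously used for one box. It also yields an exact test for greedy NMS that runs in polynomial time for separated instances and for any fixed number of objects. No polynomial-time exact test covers all instances unless P = NP.

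## A Proof of Theorem 1

Fix all axes but one, and assume that the fixed axes have positive overlap. Drop the index of the free axis. By (3),
$$F=\frac{\alpha a+\beta b}{\ell},$$
where $\alpha,\beta>0$ are the products of the $p_j$ and of the $q_j$ over the fixed axes.

**Lemma 1.**

1. *$F$ is non-decreasing in $s$. It does not increase when $(a,b)$ is multiplied by a factor $\mu>1$.*
2. *Fix $b$ and $s$. Put $a^*=b-s$ if $\alpha(b-s)>\beta b$, and $a^*=b+s$ otherwise. Then $F$ is non-increasing for $a\le a^*$ and non-decreasing for $a\ge a^*$. The symmetric statement holds for $b$.*

*Proof.* The overlap is non-increasing in $s$, and $\ell(\mu a,\mu b,s)=\mu\,\ell(a,b,s/\mu)$. This gives part 1.

For part 2 there are three ranges. If $a\le b-s$, then $F=\alpha+\beta b/a$ is decreasing. If $a\ge b+s$, then $F=\alpha a/b+\beta$ is increasing. In between,
$$F=\frac{2(\alpha a+\beta b)}{a+b-s},$$
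and its derivative has the constant sign of $\alpha(b-s)-\beta b$. If $s>b$, this sign is negative and $F=\infty$ for $a\le s-b$, which agrees with the claim. ∎

### A.1 The Minimum

This argument holds for every $d$. If some overlap vanishes at $(\underline a,\underline b,\overline s)$, that lower candidate has IoU 0. Otherwise all overlaps are positive throughout the feasible set, by monotonicity.

Take a maximiser of $F$ and treat the axes in turn. By Lemma 1(1), we may set $s=\overline s$ and scale $(a,b)$ down until $a=\underline a$ or $b=\underline b$. On that side of the rectangle of feasible pairs $(a,b)$, the function $F$ is a positive affine function divided by a positive concave one. It is therefore quasi-convex and attains its maximum at an endpoint. The endpoints of these two sides are the three points in (4).

### A.2 The Maximum

All upper candidates are feasible, so we may assume that the maximum IoU is positive. Take a minimiser of $F$ with $s=\underline s$.

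**Step 1: three states per axis.** We show that each axis can be put in one of the states
$$(\hat a,\hat b),\qquad(\check a,\hat b),\qquad(\hat a,\check b)\tag{6}$$
without increasing $F$. Scale $(a,b)$ up until one side reaches its upper bound. By symmetry, suppose that $b=\overline b$. By Lemma 1(2), we may take $a\in\{\hat a,\check a\}$.

If $\hat b=\overline b$, we are done. Otherwise $\overline b>\overline a+s$, so $a=\hat a=\check a=\overline a$. Lemma 1(2), applied to $b$, then lets us take $b\in\{\hat b,\check b\}$.

**Step 2: at most one side is shrunk.** Call a side *shrunk* if it differs from its hatted value. Among the minimisers whose axes satisfy (6), choose one with the fewest shrunk sides.

Suppose that $a_1=\check a_1<\hat a_1$. Then $\overline b_1-s_1<\overline a_1$, and hence $b_1=\hat b_1=\overline b_1$. Since $\check a_1<\overline a_1$ and $\hat a_1>\underline a_1$, the definition of clip gives
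$$b_1-s_1\le a_1<\hat a_1\le b_1+s_1.\tag{7}$$
We must have $\alpha(b_1-s_1)>\beta b_1$, since otherwise Lemma 1(2) would let us replace $a_1$ by $\hat a_1$. As $\alpha/\beta=a_2/b_2$, this says
$$a_2(b_1-s_1)>b_1b_2.\tag{8}$$

By (7) and (8), $a_1a_2>b_1b_2$. The same argument applies to each of the four sides. A shrunk side therefore belongs to the box with strictly larger area, and only one box can have shrunk sides.

Suppose that both $a_1$ and $a_2$ are shrunk. Multiplying (8) by its counterpart for axis 2, and using (7) on both axes, gives
$$b_1^2b_2^2<a_1a_2(b_1-s_1)(b_2-s_2)\le(b_1^2-s_1^2)(b_2^2-s_2^2)\le b_1^2b_2^2.$$
Here $b_j-s_j>0$ by (8) and its counterpart. This is a contradiction, and the case of $B$ is symmetric. So the minimiser is an upper candidate.

If $B$ is fixed, then $\underline b_j=\overline b_j=\hat b_j=\check b_j$. This leaves 4 lower and 3 upper candidates.

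### A.3 Every Candidate Is Needed

Consider three sets of bounds on one axis:

- If $s=5$ and $a,b\in[3,4]$, then $p=2a/(a+b-5)$ and $q=2b/(a+b-5)$. Both strictly decrease in both variables, so only $(\underline a,\underline b)$ maximises $F$.
- If $s=0$, $a\in[3,4]$ and $b\in[1,2]$, then $p=a/b$ and $q=1$. Only $(\overline a,\underline b)$ maximises $F$.
- Exchanging the two boxes in the previous case forces $(\underline a,\overline b)$.

These conclusions do not depend on which of the three cases is used on the other axis. Each of the 9 lower candidates is therefore the only optimal one in some instance. For fixed $B$, use the first two cases with $b=\underline b$.

Using the first case on both axes makes the base point the only optimal upper candidate, whether or not $B$ is fixed. Finally, take $b=(1,1)$, $s=(\frac15,0)$, $a_2=2$ and $a_1\in[\frac45,\frac65]$. The candidate with $a_1=\check a_1$ has IoU $4/9$, while all others have IoU $5/12<4/9$. Exchanging axes or boxes covers the remaining candidates. ∎

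## B Proofs of Theorem 2 and Corollary 1

We use one elementary fact. *If $S$ is the intersection of a polytope $K$ with $k$ hyperplanes, then every vertex of $S$ lies on a face of $K$ of dimension at most $k$.* Indeed, a point in the relative interior of a face of larger dimension can move both ways within that face along a direction parallel to all $k$ hyperplanes.

### B.1 The Minimum

If some $\omega_j\le0$ at a point of $P$, then concavity gives $\omega_j\le0$ at a vertex, where the IoU is 0. So assume that all $\omega_j>0$ on $P$.

Let $y^*$ maximise $F$, with value $\lambda$ and side lengths $a^*,b^*$. Let $S$ consist of the points of $P$ where $a$ is proportional to $a^*$ and $b$ is proportional to $b^*$. This imposes $2d-2$ linear equations, or only $d-1$ if $B$ is fixed.

On $S$, the functions $u=V_A^{1/d}$ and $v=V_B^{1/d}$ are positive and linear. Consider
$$E=(u^d+v^d)^{1/d}-\lambda^{1/d}\Big(\prod_j\omega_j\Big)^{1/d}.$$
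The first term is a norm of a linear map. The geometric mean of positive concave functions is concave. Hence $E$ is convex on $S$.

Since $E(y^*)=0$, some vertex $y$ of $S$ has $E(y)\ge0$, that is, $F(y)\ge\lambda$. This vertex is optimal and lies on a face of the claimed dimension.

### B.2 The Maximum

If the IoU vanishes on $P$, any vertex is optimal. Otherwise let $y^*$ minimise $F$, with side lengths $a^*,b^*$, and let $K$ be a cell containing it. Define the positive linear functions
$$u=\frac{V_A(y^*)^{1/d}}d\sum_j\frac{a_j}{a_j^*},\qquad v=\frac{V_B(y^*)^{1/d}}d\sum_j\frac{b_j}{b_j^*}.$$
By the AM–GM inequality, $V_A\le u^d$ and $V_B\le v^d$, with equality at $y^*$.

Put $\kappa_j=\omega_j(y^*)/v(y^*)>0$ and
$$S=\{y\in K:\omega_j(y)=\kappa_jv(y)\text{ for all }j\}.$$
These are $d$ linear equations on $K$. On $S$ all overlaps are positive, and
$$F\le\frac{1+(u/v)^d}{\prod_j\kappa_j},$$
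with equality at $y^*$. The linear-fractional function $u/v$ attains its minimum over $S$ at a vertex $y$. Then $F(y)\le F(y^*)$, and $y$ lies on a face of $K$ of dimension at most $d$.

### B.3 Sharpness

For the minimum, take $A=\prod_j[1-a_j,1]$ and $B=\prod_j[0,b_j]$, subject to
$$a_j,b_j\ge1,\qquad\sum_ja_j=\sum_jb_j=2d.$$
The intersection is always the unit cube, so $F=\prod_ja_j+\prod_jb_j$. Its only maximiser is $a=b=(2,\dots,2)$. This is a relative interior point of a polytope of dimension $2d-2$. Fixing $b$ gives dimension $d-1$.

For the maximum, let $t\in[0.45,0.55]^d$ have mean $\bar t$, and put $w=4\bar t-1\in[0.8,1.2]$. Take $B=[0,1]^d$ and $A=\prod_j[t_j-w,t_j]$. This $d$-dimensional polytope is a single cell, on which $\ell_j=t_j$. By AM–GM and strict convexity,
$$F=\frac{w^d+1}{\prod_jt_j}\ge\Big(4-\frac1{\bar t}\Big)^d+\Big(\frac1{\bar t}\Big)^d\ge2^{d+1}.$$
Equality holds throughout only at the interior point $t=(\frac12,\dots,\frac12)$. This proves Theorem 2. ∎

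### B.4 The Planar Candidate Set

An extreme IoU of 0 is attained at a vertex, as shown above. So let the relevant extreme $\lambda$ of $F$ be finite. Choose an optimiser $y^*$ and a face $G\ni y^*$ of least possible dimension $k$. We use faces of $P$ for the minimum IoU and faces of cells for the maximum. Theorem 2 bounds $k$, and $y^*$ lies in the relative interior of $G$. If $k=0$ we are done, so assume $k\ge1$.

We choose a piece $D$ and put $Q=N-\lambda D$:

- For the minimum IoU, take the terms of (2) that attain $\omega_1$ and $\omega_2$ at $y^*$. Then $D\ge I>0$ on $P$, so $Q\le N-\lambda I\le0$ on $G$.
- For the maximum IoU, take the terms that equal $\omega_1$ and $\omega_2$ on the cell. Then $D=I$, and hence $Q\ge0$, near $y^*$ in $G$.

In both cases $Q$ has a local extremum on $G$ at $y^*$, with value 0. In affine coordinates centred at $y^*$, we thus have $Q=t^{\mathsf T}Ht$ for a symmetric matrix $H$.

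Suppose that $H$ is singular. Then $Q$ vanishes on a segment from $y^*$ to a point $y$ of the relative boundary of $G$. In the first case, $N(y)=\lambda D(y)\ge\lambda I(y)$. In the second, $D=N/\lambda>0$ along the segment, so both factors of $D$ stay positive and $N(y)=\lambda I(y)$. Either way $y$ is optimal, which contradicts the choice of $k$.

Hence $H$ is non-singular. The matrix $M_N-\lambda M_D=\operatorname{diag}(0,H)$ has kernel spanned by $(1,0)$, and
$$\det\big(M_N-(\lambda+\varepsilon)M_D\big)=-\varepsilon D(y^*)\det H+O(\varepsilon^2).$$
As $D(y^*)>0$, the root $\lambda$ is simple and $y^*$ is a stationary point. A change of affine coordinates applies the same congruence to both matrices, so this conclusion does not depend on the coordinates.

It remains to bound the running time. For each $x$, the box $[L(x),U(x)]$ is the convex hull of its $2^8$ corners, each of which is affine in $x$. The first set in (1) is convex, so it equals the convex hull of $2^8$ affine images of $\zeta$. Each image is a zonotope in $\mathbb R^8$ with $n_0$ generators.

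In fixed dimension, the vertices of a zonotope, and the faces of a convex hull or an intersection of half-spaces, can be listed in polynomial time [7, 11]. We can therefore list the faces of $P$ and of its at most 16 cells, and solve (5) on those of dimension one or two. Each candidate has coordinates in a number field of degree at most three, so exact evaluation and comparison also take polynomial time. ∎

## C Proof of Theorem 3

### C.1 Separated Instances

By Theorem 1, the graph, the relation "reaches" and the three checks take $O(n^2+nm)=O(n^2)$ operations. Boxes in different components never suppress one another, so NMS acts on each component independently.

Suppose that the checks pass. By check 2, some anchor of each component $C$ passes the score threshold. The first one visited, say $i$, has $\overline\sigma_i\ge\sigma_C$. It is kept, and by check 3 it matches $g_C$ and suppresses the rest of $C$. By check 1, the output is correct.

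Conversely, suppose that the bounds are safe. By separation, a correct output contains at most one box from each component. When all scores are at their upper bounds, it contains at least one from each. Hence check 1 holds, and every output must contain exactly one box from each $C$, matching $g_C$. Setting all scores to their lower bounds then shows that check 2 holds.

Now let $i\in C$ satisfy $\overline\sigma_i\ge\sigma_C$. Give $i$ the score $\overline\sigma_i$. Give each other $k\in C$ the feasible score $\max\{\underline\sigma_k,\tau_{\rm class}\}\le\overline\sigma_i$, and break ties in favour of $i$. Then $i$ is kept whatever the boxes are, so $\underline J_{ig_C}\ge\tau_{\rm iou}$.

If $\underline J_{ik}\le\tau_{\rm nms}$ for some other $k\in C$, choose boxes attaining this value. Then $k$ is either kept or suppressed by a kept box of $C$ other than $i$. In both cases $C$ contributes at least two boxes, a contradiction. So check 3 holds.

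### C.2 Arbitrary Instances

A *witness* is a sequence of distinct anchors $i_1,\dots,i_h$, with $0\le h\le m+1$, together with boxes $B_t\in R_{i_t}$ and feasible scores $z_1\ge\dots\ge z_h\ge\tau_{\rm class}$. It must satisfy three conditions:

1. The boxes $B_t$ have pairwise IoU at most $\tau_{\rm nms}$.
2. They cannot be matched bijectively to the objects.
3. Every other anchor $k$ satisfies at least one of the following:
   - (a) $\underline\sigma_k<\tau_{\rm class}$;
   - (b) for some $t$, both $\underline\sigma_k\le z_t$ and $\max_{A\in R_k}\mathrm{IoU}(A,B_t)>\tau_{\rm nms}$;
   - (c) $h=m+1$ and $\underline\sigma_k\le z_h$.

We claim that a witness exists exactly when the bounds are not safe.

Given an incorrect run, take its first $m+1$ kept boxes, or all of them if there are fewer. Every other anchor is discarded, is suppressed by one of these boxes, or is visited after the $(m+1)$-th. This gives a witness.

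Given a witness, assign every other anchor its lowest score. In case (b), also assign it a box attaining the maximum. Break ties in favour of $i_1,\dots,i_h$, in this order. An anchor of type (a) is discarded. One of type (b) is visited after $i_t$ and is suppressed if $i_t$ is kept. One of type (c) is visited after $i_h$. By induction along the order, the first $h$ kept boxes are $B_1,\dots,B_h$, and no others are kept if $h\le m$. The output is incorrect, which proves the claim.

There are $n^{O(m)}$ sequences of anchors. For each sequence, a witness has at most $5(m+1)$ real unknowns. By Theorem 1, the maximum in (b) is attained at one of three candidates. Their side lengths and overlaps are piecewise affine in $B_t$, with a bounded number of pieces. Moreover, $\mathrm{IoU}-\tau$ has the sign of $(1+\tau)I-\tau N$. All witness conditions are therefore determined by the signs of $O(nm)$ polynomials of degree at most two.

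The realisable sign vectors of $M$ rational polynomials of degree at most two in $k$ variables can be listed in time $(2M)^{O(k)}$ times a polynomial in their bit length [12]. For each sign vector we test the conditions, using bipartite matching for condition 2. Since $m\le n$, this gives the claimed time.

### C.3 Hardness

**The circuit.** Deciding whether a circuit of NOR gates with fan-in one or two always outputs 1 is coNP-hard. We may assume that its graph is simple and planar, has maximum degree at most four, and has inputs of degree one. To arrange this, realise fan-out by binary trees of double negations. Replace each crossing by a planar NOR crossover [13], realising its internal fan-out in the same way.

Such a graph can be drawn in polynomial time on a grid of polynomial size, with vertices at grid points and edges along internally disjoint grid paths [14]. Scale the grid to spacing $3/2$.

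Divide each used grid segment into five steps of length $3/10$ or six steps of length $1/4$, so that every wire has an odd number of steps. Call the endpoints of the steps *sites*, and regard the interior sites of a wire as NOT gates. Each wire has an even number of them, so the circuit computes the same function.

Distinct sites have $\ell_\infty$ distance at least $1/4$. Two unit squares with centres differing by $(x,y)$ have IoU above $1/2$ exactly when their intersection area $(1-|x|)_+(1-|y|)_+$ exceeds $2/3$. For squares centred at sites, this happens exactly when the sites are consecutive:

- Consecutive sites give area at least $7/10$.
- Other sites on a common grid line, or on parallel grid lines, give area at most $1/2$.
- All remaining pairs differ by at least $1/4$ in both coordinates, giving area at most $9/16$.

**The instance.** At each site place a unit square as an object, and an identical predicted *main box*. At each site other than the inputs and the output, also place a concentric *spare box*, a square of side $0.72$.

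All boxes are fixed except the main boxes of the inputs. Each of these may move by any distance in $[0,1/10]$ directly away from its only neighbouring site. This is an interval constraint on one centre coordinate.

Assign distinct scores above $\tau_{\rm class}$ so that the main boxes come first, in topological order, followed by the spare boxes.

**Main boxes.** An input box always matches its object, with IoU at least $9/11$. Its IoU with the neighbouring main box exceeds $1/2$ at displacement 0. It does not at displacement $1/10$, because the centres are then at least $0.35>1/3$ apart. Define the input's truth value by whether this IoU exceeds $1/2$.

The movement creates no other conflict. It increases the distance to the other sites on the input's own grid segment, and all remaining sites start at $\ell_\infty$ distance at least $3/2$. So input boxes are always kept, and every truth assignment is realisable.

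Give each other site the value 1 if its main box is kept. This happens exactly when all its predecessors have value 0. The main boxes therefore evaluate the circuit.

**Spare boxes.** A spare box has IoU $0.5184>1/2$ with its own main box and its own object. An IoU exceeds $1/2$ only if $3I>N$, and this fails for all other predicted boxes:

- With another main box, $3I\le3(0.61)(0.72)<1.5184=N$.
- With another spare box, $3I\le3(0.47)(0.72)<1.0368=N$.

A spare box is thus kept exactly when its own main box is not.

Consequently, every site except the output contributes exactly one box, which matches its object. The output site contributes a matching box if the circuit outputs 1, and no box otherwise. The bounds are safe exactly when the circuit always outputs 1. ∎

## D Proof of Theorem 4

### D.1 The Minimum

Zero overlap is detected in $O(d)$ operations, as in Appendix A.1. Otherwise let $K_j$ be the set of at most three points $(p_j,q_j)$ given by (4). By Appendix A.1, we must choose one point from each $K_j$ to maximise $X+Y$, where $X=\prod_jp_j$ and $Y=\prod_jq_j$.

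For $(p,q)\in K_j$, define
$$\Theta_j(p,q)=\Big\{\theta\in(0,1):\ \theta\frac{p'}p+(1-\theta)\frac{q'}q\le1\ \text{ for all }(p',q')\in K_j\Big\}.$$
This is a relatively closed, possibly empty, subinterval of $(0,1)$. It can be computed in $O(1)$ operations.

Distinct points of $K_j$ have disjoint intervals. Indeed, if $\theta$ belongs to the intervals of both $(p,q)$ and $(p',q')$, adding the two inequalities gives
$$\theta\Big(\frac{p'}p+\frac p{p'}\Big)+(1-\theta)\Big(\frac{q'}q+\frac q{q'}\Big)\le2.$$
This forces $p=p'$ and $q=q'$.

At an optimal choice, changing one axis cannot increase $X+Y$. So $\theta^*=X/(X+Y)$ lies in the interval of the chosen point on every axis.

Start each axis at the point with the leftmost non-empty interval. Sort the left endpoints of the remaining non-empty intervals, and sweep through them, switching the corresponding axis each time. There are at most $2d$ switches, and each updates $X$ and $Y$ in $O(1)$ operations. Once all endpoints up to $\theta^*$ have been processed, the current choice is the optimal one. The largest value of $X+Y$ seen is therefore the maximum of $F$.

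### D.2 The Maximum

We reduce from Exact Cover by 3-Sets, which is NP-complete [15]. It asks whether a given family of triples has a subfamily covering each element of the ground set exactly once.

Assign the smallest distinct primes $\pi_e\ge11$ to the elements $e$, and put $\rho_e=\pi_e/(\pi_e-1)\le1.1$. These numbers are multiplicatively independent: in a product of their integer powers, the largest $\pi_e$ with non-zero exponent cannot cancel.

Let $r_j\in(1,\frac32)$ be the product of the $\rho_e$ over triple $j$, and let $T=\prod_e\rho_e$. A subfamily is then an exact cover exactly when the product $R$ of its $r_j$ equals $T$.

For each triple, create an axis with $b_j=1$, $s_j=\frac23$ and
$$a_j\in\Big[\frac{r_j+1}{3r_j^2},\ \frac{r_j(r_j+1)}3\Big]\subset\Big[\frac13,\frac53\Big].$$
On this interval $\ell_j=(a_j+\frac13)/2$. Thus $F$ is linear-fractional in each $a_j$, and its minimum is attained with every $a_j$ at an endpoint.

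Moving from the lower to the upper endpoint multiplies $a_j$ by $r_j^3$ and $\ell_j$ by $r_j^2$. It therefore multiplies $p_j$ by $r_j$ and $q_j$ by $r_j^{-2}$.

Add one more axis with $s=0$, $b=1$ and a fixed side $a=\mu$. Let $X_0$ and $Y_0$ be the two products in (3) when every $a_j$ is at its lower endpoint. Since $X_0/Y_0=\mu\prod_j\underline a_j$, we can choose a rational $\mu>0$ with $Y_0=X_0T^3/2$.

If the axes of a subfamily are moved to their upper endpoints, AM–GM gives
$$F=X_0\Big(\frac R2+\frac R2+\frac{T^3}{2R^2}\Big)\ge\frac32X_0T,$$
with equality exactly when $R=T$. As $X_0,T\ge1$, the threshold $1/(\frac32X_0T-1)$ is positive. The maximum IoU reaches it exactly when an exact cover exists. All numbers in the construction have polynomial bit length. ∎
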